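# Hourly versus Daily Billing with Temporal Preferences: a Short Proof for Uniform Quadratic Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jacquot, Beaude, Gaubert and Oudjane studied a Demand Response game in which consumers balance their bill against the discomfort of leaving a preferred profile. They proved that, at equilibrium and for every preference level, hourly proportional billing costs the system no more than daily proportional billing. Their framework has two periods, costs equal to the square of the load, unit preference weights, and only energy and nonnegativity constraints. Their proof computes both equilibria under two additional hypotheses. We give a proof that computes neither: adding one inequality per consumer shows that a single threshold separates the two mechanisms. The two additional hypotheses are not needed. The comparison is strict exactly when there are at least two consumers, the preference level is not extreme, and the preferred aggregated load is not flat. A separate argument extends the comparison to any number of periods, the rest of the framework being unchanged.**

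## I. Introduction

A Demand Response program encourages consumers to move flexible usages away from congested periods. Since each bill depends on the load of everyone, the billing rule defines a game, and a rule can be judged by the cost of supplying the load at a Nash Equilibrium (NE).

Two rules have received particular attention. With the Daily Proportional (DP) rule of Mohsenian-Rad *et al.* [1], the cost of the day is split according to daily energies. With the Hourly Proportional (HP) rule of Baharlouei *et al.* [2], the cost of each period is split among those who consume in it. When only bills matter, DP is optimal [1], while HP may lose some efficiency. This loss is bounded in [3], [4] for affine prices.

Jacquot, Beaude, Gaubert and Oudjane [5] showed that temporal preferences change the ranking. Their main theorem [5, Thm. 4] concerns two periods, uniform quadratic costs and unit preference weights, with nonnegativity as the only power constraint. It states that HP is then at least as efficient as DP for the system. Their proof, the only one we know of, has four stages:

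1. Uniqueness of the NE is derived from potential functions.
2. The KKT systems of both games are solved for every individual load.
3. These solutions are checked to be nonnegative, using two hypotheses on the preferred profiles.
4. The loads are aggregated and the resulting cost formulas are compared.

The contribution of this paper is to replace these stages by one derivative and two sums. Let $\alpha$ be the preference level. We show that the gap between the two periods is at least $\alpha$ times the preferred gap under DP, and at most $\alpha$ times the preferred gap under HP. A consumer blocked at a bound contributes to each sum with the favorable sign. Hence there is no need to determine who is blocked, and the two hypotheses disappear along with the explicit formulas. We also prove the same separation for an arbitrary number of periods.

Adding up equilibrium conditions is a classical device, see Bergstrom and Varian [6]. Summing over the players who are not at a corner is familiar from the public good model of Bergstrom, Blume and Varian [7]. The value of our threshold comes from [5, Cor. 3], where it is the exact DP gap under the hypotheses made there. What we add is that it still separates the two mechanisms without those hypotheses, and that this is easier to prove than the exact formulas. No result of [5] is used in our proofs.

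Sec. II sets up the game and Sec. III the efficiency measure. Sec. IV contains the short proof, followed by the extension. Sec. V works out an instance that the hypotheses of [5] exclude.

## II. Framework and Consumption Game

We use the simplified framework of [5, Sec. IV-B]. A provider serves a set $\mathcal N=\{1,\dots,N\}$ of consumers over a set $\mathcal H$ of $H$ periods. The theorem of [5] is the case $H=2$.

### A. Loads and preferred profiles

Consumer $n$ needs an energy $E_n>0$ and picks a profile $\boldsymbol\ell_n$ in

$$\mathcal L_n:=\Big\{\boldsymbol\ell_n\in\mathbb R_+^{\mathcal H}:\ \textstyle\sum_h\ell_n^h=E_n\Big\}.$$

Her preferred profile $\hat{\boldsymbol\ell}_n\in\mathcal L_n$ is the one she would follow without any incentive. We write $\ell^h:=\sum_n\ell_n^h$, $\hat\ell^h:=\sum_n\hat\ell_n^h$ and $E:=\sum_nE_n$.

### B. The two billing mechanisms

Supplying period $h$ costs $(\ell^h)^2$, so the system costs are $\mathcal C(\boldsymbol\ell):=\sum_h(\ell^h)^2$. The two rules share this amount as follows:

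$$b_n^{\rm DP}(\boldsymbol\ell):=\frac{E_n}{E}\,\mathcal C(\boldsymbol\ell),\qquad b_n^{\rm HP}(\boldsymbol\ell):=\sum_h\ell_n^h\,\ell^h .$$

### C. The resulting games

Given a preference level $\alpha\in[0,1]$, consumer $n$ minimizes over $\mathcal L_n$ the function

$$f_n^\alpha(\boldsymbol\ell):=(1-\alpha)\,b_n(\boldsymbol\ell)+\alpha\,\|\boldsymbol\ell_n-\hat{\boldsymbol\ell}_n\|^2, \tag{1}$$

where the norm is Euclidean. The two bills give two games, $\mathcal G_\alpha^{\rm DP}$ and $\mathcal G_\alpha^{\rm HP}$. A NE is a point of $\mathcal L:=\prod_n\mathcal L_n$ at which no consumer can lower her objective by changing only her own profile.

## III. Efficiency for the System

A game has a NE whenever its strategy sets are nonempty, compact and convex, and each objective is continuous and is convex in the player's own strategy [8, Thm. 1]. Both games satisfy these conditions. By continuity, their sets of NE are closed, hence compact. These facts are needed only for the maximum below to exist.

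**Definition 1** ([5]). *Price of Efficiency (PoE).* With $\mathcal C^*:=\min_{\mathcal L}\mathcal C>0$,

$$\mathrm{PoE}(\mathcal G):=\max\{\mathcal C(\boldsymbol\ell):\ \boldsymbol\ell\text{ is a NE of }\mathcal G\}\,/\,\mathcal C^* .$$

The denominator is the same for the two mechanisms.

## IV. Properties of the Equilibria

### A. The short proof for two periods

Let $\mathcal H=\{P,O\}$. We describe consumer $n$ by her actual and preferred gaps,

$$x_n:=\ell_n^P-\ell_n^O,\qquad d_n:=\hat\ell_n^P-\hat\ell_n^O .$$

She may choose any $x_n\in[-E_n,E_n]$, and $d_n$ lies in the same interval. Put $X:=\sum_nx_n$ and $D:=\sum_nd_n$. Her two loads are $(E_n\pm x_n)/2$, so

$$\mathcal C=\frac{E^2+X^2}{2},\qquad b_n^{\rm HP}=\frac{E_nE+x_nX}{2},\qquad \|\boldsymbol\ell_n-\hat{\boldsymbol\ell}_n\|^2=\frac{(x_n-d_n)^2}{2}. \tag{2}$$

Differentiating (1) gives

$$\frac{\partial f_n^\alpha}{\partial x_n}=(1-\alpha)\,m_n-\alpha(d_n-x_n),\qquad m_n=\begin{cases}E_nX/E&\text{for DP},\\ (X+x_n)/2&\text{for HP}.\end{cases} \tag{3}$$

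At a NE, this derivative is nonnegative if $x_n$ can be raised, and nonpositive if $x_n$ can be lowered.

#### 1) Aggregated load

**Theorem 1.** *Let $H=2$ and $\alpha\in[0,1]$. Let $X^{\rm HP}$ and $X^{\rm DP}$ be the values of $X$ at any NE of $\mathcal G_\alpha^{\rm HP}$ and any NE of $\mathcal G_\alpha^{\rm DP}$. Then*

$$|X^{\rm HP}|\ \le\ \alpha|D|\ \le\ |X^{\rm DP}| .$$

*The first inequality is strict if $0<\alpha<1$, $N\ge2$ and $D\ne0$.*

*Proof:* Exchanging the names of the periods changes the sign of all gaps and preserves both claims. We may therefore choose the names separately for each game.

*Daily billing.* Name the periods so that $D\ge0$. Every consumer satisfies

$$\alpha(d_n-x_n)\le(1-\alpha)\frac{E_n}{E}|X| .$$

This is clear if $x_n\ge d_n$. Otherwise $x_n$ can be raised, and it follows from (3). Summing over $n$ gives $\alpha D\le\alpha X+(1-\alpha)|X|\le|X|$.

*Hourly billing.* Name the periods so that $X\ge0$. Then $S:=\{n:x_n>-E_n\}$ is nonempty, and $\sum_{n\in S}x_n=X+R$ with $R:=\sum_{n\notin S}E_n$. For $n\in S$, the gap $x_n$ can be lowered, so (3) gives

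$$\alpha(d_n-x_n)\ge\frac{1-\alpha}{2}(X+x_n).$$

For $n\notin S$, we have $\alpha(d_n-x_n)\ge0$. Summing over all consumers gives $\alpha(D-X)\ge\frac{1-\alpha}{2}\big((|S|+1)X+R\big)$, that is,

$$\alpha D\ \ge\ X+\frac{1-\alpha}{2}\Big((|S|-1)X+R\Big)\ \ge\ X. \tag{4}$$

Finally, if $\alpha<1$ and $X=\alpha|D|>0$, then (4) forces $|S|=1$ and $R=0$, which means $N=1$. ∎

#### 2) System costs

The main theorem of [5] follows at once.

**Theorem 2.** *In the framework of Sec. II with $H=2$,*

$$\forall\alpha\in[0,1],\qquad \mathrm{PoE}(\mathcal G_\alpha^{\rm HP})\le\mathrm{PoE}(\mathcal G_\alpha^{\rm DP}).$$

*If $N\ge2$ and $\hat\ell^P\ne\hat\ell^O$, the inequality is strict for all $\alpha\in(0,1)$.*

*Proof:* By (2), $\mathcal C$ is strictly increasing in $|X|$. Apply Thm. 1 to a costliest NE of each game. ∎

#### 3) Relation to the original statement

In [5], the result is obtained under the hypotheses that, for all $n$,

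$$\frac{\hat\ell_n^P}{E_n}+\frac12\ge\frac{\hat\ell^P}{E}\qquad\text{and}\qquad 2(N-1)\hat\ell_n^P\ge D-E_n, \tag{5}$$

the periods being named so that $D\ge0$. Thm. 2 requires neither.

The conditions $N\ge2$ and $D\ne0$ are not written in the statement of [5, Thm. 4], but its proof of strictness relies on both. They cannot be removed, because the two prices are equal in every case where Thm. 2 does not assert strictness:

- If $N=1$ or $\alpha=1$, the two games coincide.
- If $\alpha D=0$, then $X^{\rm HP}=0$ by Thm. 1, and also $X^{\rm DP}=0$. Indeed, suppose by symmetry that $X>0$ at a DP equilibrium. The summation leading to (4), applied with $m_n=E_nX/E$, gives $\alpha D\ge\alpha X+(1-\alpha)X\sum_{n\in S}E_n/E>0$, a contradiction.

### B. Extension to any number of periods

This subsection is not needed for Thm. 2. Let $H$ be arbitrary and $\bar\ell:=E/H$. The role of the gaps is now played by the deviations from a flat load,

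$$\boldsymbol z:=(\ell^h-\bar\ell)_h,\qquad \hat{\boldsymbol z}:=(\hat\ell^h-\bar\ell)_h ,$$

and we have $\mathcal C=E^2/H+\|\boldsymbol z\|^2$.

**Theorem 3.** *In the framework of Sec. II, for any $H$, any $\alpha\in[0,1]$ and any NE of each game,*

$$\|\boldsymbol z^{\rm HP}\|\le\alpha\|\hat{\boldsymbol z}\|\le\|\boldsymbol z^{\rm DP}\| .$$

*Hence $\mathrm{PoE}(\mathcal G_\alpha^{\rm HP})\le\mathrm{PoE}(\mathcal G_\alpha^{\rm DP})$. If $0<\alpha<1$, $N\ge2$ and $\hat{\boldsymbol z}\ne0$, then the first inequality and the comparison of the prices are strict.*

*Proof:* Put $\boldsymbol y_n:=\hat{\boldsymbol\ell}_n-\boldsymbol\ell_n$, so that $\sum_hy_n^h=0$ and $\sum_n\boldsymbol y_n=\hat{\boldsymbol z}-\boldsymbol z$.

*Daily billing.* Consumer $n$ can move toward her preferred profile, so the derivative of $f_n^\alpha$ in the direction $\boldsymbol y_n$ is nonnegative:

$$\alpha\|\boldsymbol y_n\|^2\le(1-\alpha)\frac{E_n}{E}\langle\boldsymbol z,\boldsymbol y_n\rangle .$$

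By Cauchy–Schwarz, $\alpha\|\boldsymbol y_n\|\le(1-\alpha)\frac{E_n}{E}\|\boldsymbol z\|$. Therefore $\alpha\|\hat{\boldsymbol z}\|\le\alpha\|\boldsymbol z\|+\alpha\sum_n\|\boldsymbol y_n\|\le\|\boldsymbol z\|$.

*Hourly billing.* If $\alpha=1$, then $\boldsymbol z=\hat{\boldsymbol z}$. Assume $\alpha<1$ and set $\beta:=2\alpha/(1-\alpha)$. Let $T_n:=\{h:\ell_n^h>0\}$, and let $c_n>0$ be the average of $\ell^h$ over $h\in T_n$.

As in routing games on parallel links [9], a consumer uses only periods of minimal marginal cost, since otherwise a small transfer would benefit her. Dividing these marginal costs by $1-\alpha$, we get a number $\nu_n$ such that

$$\ell^h+\ell_n^h-\beta y_n^h\ge\nu_n\quad\text{for all }h,\ \text{with equality on }T_n. \tag{6}$$

Outside $T_n$ we have $y_n^h=\hat\ell_n^h\ge0$, so $\sum_{h\in T_n}y_n^h\le0$. Averaging (6) over $T_n$ thus gives $\nu_n>c_n$. Applying (6) outside $T_n$ then gives

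$$\ell^h>c_n\quad\text{for all }h\notin T_n. \tag{7}$$

In particular $c_n\le\bar\ell$, with equality only if $T_n=\mathcal H$.

We now use $\sum_hy_n^h=0$, drop the terms with $h\notin T_n$, which are nonnegative by (7), and substitute (6):

$$\begin{aligned}\beta\langle\boldsymbol y_n,\boldsymbol z\rangle&=\sum_h\beta y_n^h(\ell^h-c_n)\ \ge\sum_{h\in T_n}(\ell^h+\ell_n^h-\nu_n)(\ell^h-c_n)\\&=\sum_{h\in T_n}(\ell^h-c_n)^2+\langle\boldsymbol\ell_n,\boldsymbol z\rangle+E_n(\bar\ell-c_n).\end{aligned}$$

The last equality holds because $\sum_{h\in T_n}(\ell^h-c_n)=0$. Summing over $n$ yields

$$\beta\langle\hat{\boldsymbol z}-\boldsymbol z,\boldsymbol z\rangle\ \ge\ Q+\|\boldsymbol z\|^2+K, \tag{8}$$

where $Q:=\sum_n\sum_{h\in T_n}(\ell^h-c_n)^2$ and $K:=\sum_nE_n(\bar\ell-c_n)\ge0$.

To bound $Q$, choose a consumer $k$ for whom $c_k$ is largest. Each period $h$ contributes at least $(\ell^h-c_k)^2$ to $Q$. Indeed, if $\ell^h\le c_k$, then $h\in T_k$ by (7). If $\ell^h>c_k$, then $\ell^h>0$, so $h$ belongs to some $T_n$, and $\ell^h-c_n\ge\ell^h-c_k>0$. Hence

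$$Q\ge\sum_h(\ell^h-c_k)^2=\|\boldsymbol z\|^2+H(\bar\ell-c_k)^2\ge\|\boldsymbol z\|^2 .$$

The right-hand side of (8) is thus at least $2\|\boldsymbol z\|^2$. Multiplying by $(1-\alpha)/2$ and rearranging, we obtain

$$\|\boldsymbol z\|^2\le\alpha\langle\hat{\boldsymbol z},\boldsymbol z\rangle\le\alpha\|\hat{\boldsymbol z}\|\,\|\boldsymbol z\|, \tag{9}$$

so $\|\boldsymbol z\|\le\alpha\|\hat{\boldsymbol z}\|$.

*Strictness.* Let $0<\alpha<1$, $N\ge2$ and $\hat{\boldsymbol z}\ne0$. The claim is clear if $\boldsymbol z=0$. Otherwise, either $K>0$, or every $T_n$ equals $\mathcal H$ and $Q=N\|\boldsymbol z\|^2>\|\boldsymbol z\|^2$. In both cases the first inequality in (9) is strict.

The statements on the PoE follow by taking a costliest NE of each game. ∎

## V. A Numerical Example

### A. Parameters

Take two periods, two consumers and $\alpha=1/2$. The first consumer prefers the peak, with $E_1=d_1=4$. The second prefers the offpeak period, with $E_2=1$ and $d_2=-1$. Then $D=3$, and both hypotheses (5) fail for the second consumer.

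### B. Results

The point $(x_1,x_2)=(9/4,-1)$ is a NE for HP, and $(8/3,-1)$ is a NE for DP. Indeed, in each case the derivative (3) vanishes for the first consumer and is positive for the second, who is at her lower bound. This suffices by convexity. In agreement with Thm. 1,

$$X^{\rm HP}=\tfrac54\ <\ \alpha D=\tfrac32\ <\ X^{\rm DP}=\tfrac53 .$$

Thus, without (5), the value $\alpha D$ need not be the DP gap, although it still lies between the two gaps.

## VI. Conclusion

For uniform quadratic costs, unit preference weights, and only energy and nonnegativity constraints, hourly and daily billing can be ranked without solving either game. With two periods, two sums of first-order inequalities prove the theorem of [5], strictness included, and remove its two hypotheses on the preferred profiles. A longer argument gives the same ranking for any number of periods.

Our results do not cover a time-varying nonflexible load or upper bounds on power. With these features, the simulations of [5] show DP slightly ahead for very small $\alpha$. It would be interesting to find an explicit preference level above which HP is guaranteed to be at least as efficient in that setting.
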